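# Locating the Jumps of the Slope between Grid Points in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar-on-function regression when a periodic stationary covariate is recorded with noise at $p$ equally spaced points and the slope is smooth except for finitely many jumps. We determine the minimax rates, jointly in $p$ and the sample size and without logarithmic factors, for the positions of the jumps, for their sizes and for prediction. With enough curves, the jumps can be located polynomially more accurately than the mesh $1/p$, even when the covariance eigenvalues are unknown. The best accuracy depends on the arrangement of the jumps. Aliasing distorts the moduli of the Fourier coefficients more than their phases, and the phases suffice to locate one jump, or several jumps in general position. Around certain symmetric arrangements they do not, so the minimax rate for two or more jumps is strictly slower than for one. The limits imposed by the grid are proved by constructing distinct models whose observations have exactly the same law.

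## 1 Introduction

The functional linear model (Ramsay and Silverman [10]) explains a real response $Y$ by a random curve $X$ through

$$Y=\int_0^1\beta(t)X(t)\,dt+\epsilon .$$

A jump of the slope $\beta$ marks a time at which the influence of the curve changes abruptly, such as the start of a sensitive season. In practice the curves are recorded only on a grid. We observe, for $n$ independent copies $(X_i,Y_i)$, the responses $Y_i$ and the values

$$Z_i(t_h)=X_i(t_h)+\eta_{i,h},\qquad t_h=h/p,\quad h=0,\dots,p-1,$$

where the $\eta_{i,h}$ are measurement errors. The process $X$ is centered, periodic and stationary. Its covariance operator $\Gamma$ is therefore diagonal in the Fourier basis, and we take its eigenvalues to be of order $|j|^{-2a}$.

For fully observed curves and slopes of Sobolev regularity $k$, this circular model was studied by Comte and Johannes [4] and Brunel and Roche [3]. Sphabmixay [12] introduced the noisy grid. She recovered the prediction rate $n^{-(2a+2k)/(2a+2k+1)}$ when $p\gtrsim(n/\ln^2n)^{2a}$, with an additional term $p^{-(2a-1)/(2a)}$ otherwise. Sharp rates for smooth slopes and discretely observed covariates are given by Yan and Yao [14, 15] and, as reported in [15], by Cai and Li (2026) for a trigonometric eigenbasis. Jumps appear in the simulations of [12], where the estimator is inspected visually near the two discontinuities of the heavisine function. No theory is given for that case.

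Jumps observed through a *known* operator are well understood. Neumann [9], Goldenshluger, Tsybakov and Zeevi [7] and Goldenshluger et al. [6] obtained minimax rates in deconvolution, and Boysen and Munk [2] treated step functions in inverse regression. Batenkov [1], following Eckhoff [5], recovered the jumps of a piecewise smooth function from its exact Fourier coefficients with optimal accuracy. In our problem the operator is unknown, and the grid aliases both the operator and the signal. To our knowledge this situation has not been studied.

In this paper, we ask how precisely a jump of $\beta$ can be located *inside* a cell of the grid. Suppose that $\beta$ has $R$ jumps and regularity $k$ between them. When $n$ is large enough compared with $p$, we show that the minimax root mean squared error for the positions has the following order.

| Situation | Error | $a=1,\ k=2$ |
|---|---|---|
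| Known eigenvalues | $p^{-(2k+1)/2}$ | $p^{-5/2}$ |
| Unknown eigenvalues; one jump, or jumps in general position | $p^{-\frac{(2a+1)(2k+1)}{4a+2k+1}}$ | $p^{-5/3}$ |
| Unknown eigenvalues; $R\ge2$ arbitrary separated jumps | $p^{-\frac{2a(2k+1)}{4a+2k-1}}$ | $p^{-10/7}$ |

The three exponents are always distinct and larger than one. In particular, a second jump at a fixed distance from the first changes the rate, which does not happen when the eigenvalues are known. We obtain the complete rates in $(n,p)$, and also those for the sizes of the jumps and for prediction. The terms involving $n$ are of the kind found in [6, 7, 14]. The main novelty lies in the terms involving $p$ alone.

**Outline of the paper.** The estimators are defined in Section 2 and their risks are bounded in Section 3. Section 4 gives the resulting rates, and Section 5 shows that they are optimal. The proofs are in the appendices.

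**Notation.** We identify $[0,1)$ with $\mathbb T=\mathbb R/\mathbb Z$ and write $|t|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$. We set $e_j(t)=e^{2\pi\mathrm ijt}$, $f_j=\int_0^1f\,\bar e_j$ and $\langle j\rangle=\max(1,|j|)$. A function is identified with its sequence of Fourier coefficients. The periodic Sobolev ball $W^{\rm per}(k,L)$ consists of the real functions with $\sum_j(2\pi|j|)^{2k}|f_j|^2\le L^2$. For an integer $J\ge1$ and sequences $u,w$, let

$$\langle u,w\rangle_J=\frac1J\sum_{j=J+1}^{2J}u_j\bar w_j,\qquad \|u\|_J^2=\langle u,u\rangle_J,\qquad [u]_t=\frac1J\max_{J<l\le2J}\Big|\sum_{j=J+1}^{l}u_je_j(t)\Big| .$$

For a random variable $U$, we write $\|U\|_{(m)}=(\mathbb E|U|^m)^{1/m}$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters $a,c',k,L,R,\Delta,\omega,\sigma,\tau$ introduced below, and on the order $m$ of a moment.

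## 2 Estimation procedure

### 2.1 Slopes with jumps

We write $\mathbb E(X(s)X(t))=\sum_{j\in\mathbb Z}\lambda_je_j(s-t)$. Given $a>1/2$ and $c'>1$, let

$$\Lambda=\big\{\lambda:\ \lambda_{-j}=\lambda_j,\quad \langle j\rangle^{-2a}/c'\le\lambda_j\le c'\langle j\rangle^{-2a}\ \text{ for all }j\big\}.$$

Fix integers $k,R\ge1$ and numbers $L>1$ and $0<\Delta<1/(R+1)$. Let $V_\ell$ be the periodic function with mean zero and Fourier coefficients $(2\pi\mathrm ij)^{-\ell-1}$ for $j\ne0$. Its $\ell$-th derivative is a sawtooth with a unit jump at $0$. Let $\Theta$ be the compact set of configurations $\vartheta=(\theta_r,\gamma_{r,\ell})_{1\le r\le R,\,0\le\ell<k}$, with $\theta_r\in\mathbb T$ and $\gamma_{r,\ell}\in\mathbb R$, such that

$$|\theta_r-\theta_s|_{\mathbb T}\ge\Delta\ \ (r\ne s),\qquad|\gamma_{r,\ell}|\le L,\qquad|\gamma_{r,0}|\ge1/L .$$

Our class of slopes is

$$\mathcal B=\big\{S^\vartheta+f:\ \vartheta\in\Theta,\ f\in W^{\rm per}(k,L),\ |f_0|\le L\big\},\qquad S^\vartheta=\sum_{r,\ell}\gamma_{r,\ell}V_\ell(\cdot-\theta_r).$$

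This is the decomposition used in [1, 5]. Every function with $k$ square-integrable derivatives on each arc between the $\theta_r$ can be written in this way, with $\gamma_{r,\ell}$ the jump of its $\ell$-th derivative at $\theta_r$. Unlike [7], we do not require the derivatives to match across a jump. For $j\neq0$,

$$S_j^\vartheta=\frac1{2\pi\mathrm ij}\sum_r\bar e_j(\theta_r)G_r(j),\qquad G_r(y)=\sum_{\ell<k}\gamma_{r,\ell}(2\pi\mathrm iy)^{-\ell}. \tag{1}$$

We say that $\vartheta$ is *in general position* with margin $\omega>0$, and write $\vartheta\in\Theta_\omega$, if:

- the $R(R-1)$ differences $\theta_r-\theta_s$, $r\ne s$, are at mutual distance at least $\omega$ in $\mathbb T$;
- when $R=2$, we also have $\big||\gamma_{1,0}|-|\gamma_{2,0}|\big|\ge\omega$.

The corresponding class of slopes is $\mathcal B_\omega$. Almost every configuration is in general position for some margin, and $\mathcal B_\omega=\mathcal B$ when $R=1$. We fix $\omega$ small enough that some configuration satisfies all the inequalities defining $\Theta_\omega$ strictly.

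### 2.2 Estimating the Fourier coefficients

Let $z_{i,j}=p^{-1}\sum_hZ_i(t_h)\bar e_j(t_h)$, and set

$$\widehat c_j=\frac1n\sum_{i=1}^nY_iz_{i,j},\qquad\widehat v_j=\frac1n\sum_{i=1}^n|z_{i,j}|^2 .$$

Let $\tau^2$ be the variance of the measurement errors. By discrete orthogonality, as in [12], the $z_{i,j}$ are uncorrelated for distinct $j$ modulo $p$. The expectations of $\widehat c_j$ and $\widehat v_j$ are

$$c_j(\lambda,\beta)=\sum_{q\in\mathbb Z}\lambda_{j+qp}\beta_{j+qp},\qquad v_j(\lambda)=\sum_{q\in\mathbb Z}\lambda_{j+qp}+\frac{\tau^2}p .$$

We remove $\tau^2/p$ by means of the highest frequency, and define

$$\widehat\lambda_j=\max\big(\widehat v_j-\widehat v_{\lfloor p/2\rfloor},\ \langle j\rangle^{-2a}/c'\big),\qquad\widehat b_j=\widehat c_j/\widehat\lambda_j .$$

### 2.3 Estimating the jumps and the slope function

Given $J$, we first fit the jumps by least squares on the frequencies $J<j\le2J$:

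$$\widehat\vartheta\in\operatorname*{arg\,min}_{\vartheta'\in\Theta}\|\widehat b-S^{\vartheta'}\|_J,\qquad\widehat\beta=S^{\widehat\vartheta}+\sum_{|j|\le J}\big(\widehat b_j-S_j^{\widehat\vartheta}\big)e_j .$$

We then refine this fit within $\mathcal N=\{\vartheta'\in\Theta:\|S^{\vartheta'}-S^{\widehat\vartheta}\|_J\le\kappa_1/J\}$, where $\kappa_1$ is a small constant. The *phase estimator* asks only that $S_j^{\vartheta'}$ and $\widehat b_j$ be aligned in the complex plane:

$$\check\vartheta\in\operatorname*{arg\,min}_{\vartheta'\in\mathcal N}\ \max_{r,s}\Big[\Big(j\operatorname{Im}\big(S_j^{\vartheta'}\,\overline{\widehat b_j}\big)\Big)_j\Big]_{\widehat\theta_r-\widehat\theta_s}.$$

The maximum includes the pairs $r=s$.

When $\lambda$ is known, the aliasing can be computed. With $(\mathcal Au)_j=c_j(\lambda,u)/\lambda_j$, we then use

$$\widetilde\vartheta\in\operatorname*{arg\,min}_{\vartheta'\in\mathcal N}\ \max_r\big[\widehat c/\lambda-\mathcal AS^{\vartheta'}\big]_{\widehat\theta_r},\qquad\widetilde\beta=S^{\widetilde\vartheta}+\sum_{|j|\le J}\big(\widehat c/\lambda-\mathcal AS^{\widetilde\vartheta}\big)_je_j .$$

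Each criterion is continuous on a compact set of fixed dimension, and we take measurable minimizers.

### 2.4 Risk measures

With minima taken over the permutations $\pi$ of the labels, let

$$d_{\rm loc}(\vartheta,\vartheta')=\min_\pi\max_r|\theta_r-\theta'_{\pi(r)}|_{\mathbb T},\qquad d_{\rm size}(\vartheta,\vartheta')=\min_\pi\max_r|\gamma_{r,0}-\gamma'_{\pi(r),0}| .$$

The prediction error is that of [12], namely $\|\beta'-\beta\|_\Gamma^2=\sum_j\lambda_j|\beta'_j-\beta_j|^2$.

## 3 Main results

All results are stated under the following assumptions.

- **(H1)** The process $X$ is Gaussian, $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\eta_{i,h}\sim\mathcal N(0,\tau^2)$ with $\sigma,\tau>0$. The curves and all the errors are independent.
- **(H2)** $\lambda\in\Lambda$.
- **(H3)** $\beta=S^\vartheta+f\in\mathcal B$.

Up to the indexing of the basis, (H2) is the two-sided condition of [12, Theorem 5.1]. It does not require the eigenvalues to be monotone. We set

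$$N=n^{\frac1{2a+2k}}\wedge(np)^{\frac1{4a+2k}} .$$

There are positive constants $\kappa_1,\kappa,J_0$, depending only on the fixed parameters, such that the next three theorems hold whenever $J_0\le J\le N\wedge\kappa p$.

**Theorem 3.1.** *The least squares estimators satisfy*

$$\mathbb E\,d_{\rm loc}^2(\widehat\vartheta,\vartheta)+\frac1{J^2}\,\mathbb E\,d_{\rm size}^2(\widehat\vartheta,\vartheta)\lesssim J^{-2k-1}+\frac1{J^2}\Big(\frac Jp\Big)^{4a}, \tag{2}$$

$$\mathbb E\|\widehat\beta-\beta\|_\Gamma^2\lesssim J^{-2a-2k}+\frac Jn+\frac{J^{2a+1}}{np}+\frac{J^{2a-1}}{p^{4a}}. \tag{3}$$

**Theorem 3.2.** *If $\beta\in\mathcal B_\omega$, the phase estimator satisfies*

$$\mathbb E\,d_{\rm loc}^2(\check\vartheta,\vartheta)\lesssim J^{-2k-1}+\frac1{p^2}\Big(\frac Jp\Big)^{4a}.$$

**Theorem 3.3.** *If $\lambda$ is known, then $\widetilde\vartheta$ and $\widetilde\beta$ satisfy (2) and (3) with the last term of each bound removed.*

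The gain in Theorem 3.2 has a geometric explanation. The data identify $c_j/(v_j-\tau^2/p)$, which is the barycenter of the points $\beta_{j+qp}$ with the unknown weights $\lambda_{j+qp}$. The aliases $q\ne0$ carry a fraction of order $(j/p)^{2a}$ of the weight. They lie within $O(1/p)$ of the origin, whereas $\beta_j$ is typically of size $1/j$. They therefore pull $\beta_j$ almost radially, and the tangential displacement is smaller by a factor $j/p$.

It remains to know whether the phases determine the positions. Symmetric factors are the classical obstruction to reconstruction from phase (Hayes, Lim and Oppenheim [8]). Our condition of distinct differences is the one used in sparse phase retrieval [11], where the moduli are observed instead. Lemma A.4 provides the quantitative statement needed here.

## 4 Convergence rates over piecewise Sobolev spaces

Define

$$N'=n^{\frac1{2a+2k+1}}\wedge(np)^{\frac1{4a+2k+1}},\qquad P_1=p^{\frac{4a}{4a+2k-1}},\qquad P_2=p^{\frac{4a+2}{4a+2k+1}} .$$

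As $p\to\infty$ we have $P_1\ll P_2\ll p$.

**Theorem 4.1.** *Let $n$ and $p$ exceed a constant, with no relation imposed between them. Up to constant factors, the following risks are attained uniformly over $\lambda\in\Lambda$ and the indicated slopes.*

| Loss | Slopes | Estimator | Risk |
|---|---|---|---|
| $d_{\rm loc}^2$ | $\mathcal B$ with $R\ge2$ | $\widehat\vartheta$ | $(N\wedge P_1)^{-(2k+1)}$ |
| $d_{\rm loc}^2$ | $\mathcal B_\omega$, hence $\mathcal B$ with $R=1$ | $\check\vartheta$ | $(N\wedge P_2)^{-(2k+1)}$ |
| $d_{\rm size}^2$ | $\mathcal B$ or $\mathcal B_\omega$ | $\widehat\vartheta$ | $(N\wedge P_1)^{-(2k-1)}$ |
| prediction | $\mathcal B$ or $\mathcal B_\omega$ | $\widehat\beta$ | $(N'\wedge P_1)^{-(2a+2k)}$ |

*If $\lambda$ is known, $\widetilde\vartheta$ and $\widetilde\beta$ attain these risks with $P_1$ and $P_2$ replaced by $p$.*

*Proof.* In (2) and (3), the last term is at most the first exactly when $J\le P_1$. In Theorem 3.2 the corresponding condition is $J\le P_2$. The two middle terms of (3) are each at most the first when $J\le N'$, and $N'\le N$. In each row, take for $J$ the integer part of the minimum of $\kappa p$ and the quantity in parentheses. ∎

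**Remark 1.** The smallest exponent in the table of the introduction exceeds $1$ by $\frac{(2a-1)(2k-1)}{4a+2k-1}>0$. Hence, as $p\to\infty$, the jumps are located with error $o(1/p)$ as soon as

$$n\gg p^{\max(4a+4k,\ 8a+2k-1)/(2k+1)}.$$

**Remark 2.** The classical prediction rate $n^{-(2a+2k)/(2a+2k+1)}$ holds in spite of the jumps once

$$p\gtrsim n^{\nu},\qquad \nu=\frac{\max\big(2a,\ 1+\frac{2k-1}{4a}\big)}{2a+2k+1}<1 .$$

It is necessary to extrapolate beyond the frequencies of the grid. Indeed, Lemma A.2 with $J=p$ gives $\sum_{p<j\le2p}\lambda_j|\beta_j|^2\gtrsim p^{-2a-1}$ for every $\beta\in\mathcal B$ and large $p$. Any trigonometric polynomial of degree at most $p$, including the estimator of [12], thus has prediction error at least of this order. Our limit $P_1^{-2a-2k}$ is smaller by the factor $p^{-(2a-1)(2k-1)/(4a+2k-1)}$.

## 5 Lower bounds

The terms in $p$ alone come from a lack of identifiability, so no number of curves can remove them.

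**Theorem 5.1.** *Let $p$ exceed a constant. For each statement below, there are two pairs $(\lambda,\beta),(\lambda',\beta')\in\Lambda\times\mathcal B$, with configurations $\vartheta,\vartheta'$, which satisfy it and give the same law to $(Z(t_0),\dots,Z(t_{p-1}),Y)$ for the given $\sigma$ and $\tau$.*

*(a) $\beta,\beta'\in\mathcal B_\omega$ and $d_{\rm loc}^2(\vartheta,\vartheta')\gtrsim P_2^{-2k-1}$.*

*(b) $\beta,\beta'\in\mathcal B_\omega$, $\ d_{\rm size}^2(\vartheta,\vartheta')\gtrsim P_1^{-2k+1}$ and $\|\beta-\beta'\|_\Gamma^2\gtrsim P_1^{-2a-2k}$.*

*(c) Provided that $R\ge2$: $\ d_{\rm loc}^2(\vartheta,\vartheta')\gtrsim P_1^{-2k-1}$.*

*If $P_1$ and $P_2$ are replaced by $p$, then (a) and (b) hold with $\lambda=\lambda'$.*

The $\Gamma$-norms associated with the elements of $\Lambda$ are uniformly equivalent, so (b) holds for either spectrum.

**Theorem 5.2.** *Let $n$ and $p$ exceed a constant. In each row of Theorem 4.1, the maximal risk of every estimator is at least a constant multiple of the stated rate, even if $\sigma$ and $\tau$ are known. For estimators that also know $\lambda$, the same holds with $P_1$ and $P_2$ replaced by $p$. All the rates of Theorem 4.1 are therefore minimax.*

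The pairs in (c) lie near $R$ equal jumps at the points $r/(R+1)$. For $R\ge3$ this configuration violates the first condition of general position, and for $R=2$ it violates only the second. Neither condition can therefore simply be dropped.

**Remark 3.** Our estimators use the parameters of the classes, and we do not address adaptation. The lower bounds use the whole class $\Lambda$, including non-monotone sequences. Finally, the heavisine slope of [12] belongs to $\mathcal B$ with $R=2$ for every $k$, provided $L$ is large enough. Its jumps are $-2$ and $2$, so it is not in general position. The first row of Theorem 4.1 applies to it, but we do not determine the local minimax rate around that particular function.

## Appendix A. Proofs of Section 3

We take $\kappa\le1/4$ and abbreviate $S=S^\vartheta$, $S'=S^{\vartheta'}$, $\widehat S=S^{\widehat\vartheta}$. Let

$$\varsigma_j=\langle j\rangle^an^{-1/2}+\langle j\rangle^{2a}(np)^{-1/2}.$$

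Since $J\le N$, we have $\varsigma_j\lesssim J^{-k}$ for $|j|\le2J$. Assumptions (H2) and (H3) give

$$|\beta_j|+|S_j|\lesssim\langle j\rangle^{-1},\qquad\|f\|_J\lesssim J^{-k-1/2},\qquad\sum_{q\ne0}\lambda_{j+qp}\lesssim p^{-2a}\quad(|j|\le p/2). \tag{4}$$

The constants are chosen in the order $\kappa_0$ (Lemma A.3), $\kappa_1\le\kappa_0/2$ (Lemma A.4), $\kappa$, $J_0$. Each lemma follows the first proof that uses it.

### A.1 Proof of Theorem 3.1

Let $\rho,\chi,\zeta,\xi$ be as in Lemma A.1. Put

$$D=\|\widehat S-S\|_J,\qquad B=\|\widehat b-S-\zeta\|_J,\qquad\Xi=\sup_t[\zeta]_t .$$

The definition of $\widehat\vartheta$ yields

$$D^2\le2BD+2|\langle\zeta,\widehat S-S\rangle_J| .$$

If $D\le\kappa_0/J$, Lemmas A.2(ii) and A.3(i) bound the scalar product by a multiple of $D\sum_r[\zeta]_{\theta_r}$.

If $D>\kappa_0/J$, we apply Lemma A.2(ii) to $S$ and $\widehat S$ separately. By (1), their amplitudes have $C^1$ norm $O(1/J)$, so the scalar product is $\lesssim\Xi/J\lesssim\Xi D$. Then either $D\lesssim B$, or $\kappa_0/J<D\lesssim\Xi$. The latter implies $D\lesssim J\Xi^2$.

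In all cases,

$$D\lesssim B+\sum_r[\zeta]_{\theta_r}+J\Xi^2 .$$

Now $\widehat b-S-\zeta=\rho S+\chi+(1+\rho)f+\xi$, and $\|J\Xi^2\|_{(6)}\lesssim J^{-2k+1/2}\le J^{-k-1/2}$. Lemma A.1 and (4) therefore give

$$D\le\frac CJ\Big(\frac Jp\Big)^{2a}+D',\qquad\|D'\|_{(6)}\lesssim J^{-k-1/2}. \tag{5}$$

Let $\Omega=\{D\le\kappa_1/J\}$, and take $\kappa$ with $C\kappa^{2a}\le\kappa_1/2$. By Markov's inequality,

$$\mathbb P(\Omega^c)\lesssim J^{3-6k}\le J^{-2k-1}. \tag{6}$$

On $\Omega$, Lemma A.3(i) gives $d_{\rm loc}+J^{-1}d_{\rm size}\lesssim D$. Both distances are bounded, so (2) follows from (5) and (6).

For prediction, Lemma A.3(ii) gives

$$\sum_{|j|>J}\lambda_j|\widehat S_j-S_j-f_j|^2\lesssim J^{1-2a}D^2+J^{-2a-2k}. \tag{7}$$

Lemma A.1 and the inequality $2a-2>-1$ give

$$\sum_{|j|\le J}\lambda_j\mathbb E|\widehat b_j-\beta_j|^2\lesssim\sum_{|j|\le J}\langle j\rangle^{-2a}\big(\varsigma_j^2+\langle j\rangle^{4a-2}p^{-4a}\big)\lesssim\frac Jn+\frac{J^{2a+1}}{np}+\frac{J^{2a-1}}{p^{4a}} .$$

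Together with (5), these two bounds prove (3). ∎

**Lemma A.1.** *For $|j|\le2J$ we have $\widehat b_j=(1+\rho_j)\beta_j+\chi_j+\zeta_j+\xi_j$, where $\rho_j$ and $\chi_j$ are deterministic and $\rho_j$ is real. For every fixed $m\ge4$,*

$$|\rho_j|+p|\chi_j|\lesssim(\langle j\rangle/p)^{2a},\qquad\|\zeta_j\|_{(m)}\lesssim\varsigma_j,\qquad\|\xi_j\|_{(m)}\lesssim\varsigma_j/\langle j\rangle,$$

$$\sup_t\big\|[\zeta]_t\big\|_{(m)}\lesssim J^{-k-1/2},\qquad\big\|\sup_t[\zeta]_t\big\|_{(m)}\lesssim J^{-k-1/4}.$$

*The bounds on $\zeta$ also hold for $\zeta'_j=(\widehat c_j-c_j)/\lambda_j$.*

*Proof.* Let $\lambda^*_j=\max(v_j-v_{\lfloor p/2\rfloor},\langle j\rangle^{-2a}/c')$, and define

$$\rho_j=\frac{\lambda_j}{\lambda_j^*}-1,\quad\chi_j=\frac{c_j-\lambda_j\beta_j}{\lambda^*_j},\quad\zeta_j=\frac{\widehat c_j-c_j}{\lambda^*_j},\quad\xi_j=\widehat c_j\Big(\frac1{\widehat\lambda_j}-\frac1{\lambda_j^*}\Big).$$

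All denominators are at least $\langle j\rangle^{-2a}/c'$. By (4), $|\lambda_j^*-\lambda_j|\lesssim p^{-2a}$ and $|c_j-\lambda_j\beta_j|\lesssim p^{-2a-1}$. This bounds $\rho_j$ and $\chi_j$.

We have $\operatorname{Var}Y\lesssim1$ and $v_{\lfloor p/2\rfloor}\lesssim v_j\asymp\langle j\rangle^{-2a}+1/p$. The Marcinkiewicz–Zygmund inequality, applied to averages of products of Gaussian variables, gives

$$\|\widehat c_j-c_j\|_{(2m)}+\|\widehat\lambda_j-\lambda_j^*\|_{(2m)}\lesssim\sqrt{v_j/n}\asymp\langle j\rangle^{-2a}\varsigma_j .$$

This bounds $\zeta_j$. With Hölder's inequality, it also gives $\|\xi_j\|_{(m)}\lesssim(\langle j\rangle^{-1}+\varsigma_j)\varsigma_j\lesssim\varsigma_j/\langle j\rangle$.

For an interval $I\subset(J,2J]$, the sum $T_I=\sum_{j\in I}\zeta_je_j(t)$ is the centered average of the variables $Y_i\sum_{j\in I}e_j(t)z_{i,j}/\lambda_j^*$. The $z_{i,j}$ are uncorrelated, so the same inequality gives $\|T_I\|_{(m)}\lesssim|I|^{1/2}\varsigma_J$. Every initial segment of $(J,2J]$ is a union of dyadic blocks, at most one of each length. Hence

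$$J\big\|[\zeta]_t\big\|_{(m)}\lesssim\sum_{1\le2^\nu\le J}(J2^{-\nu})^{1/m}\,2^{\nu/2}\varsigma_J\lesssim J^{1/2}\varsigma_J\lesssim J^{1/2-k}.$$

Finally, Lemma A.2(i) gives $\sup_t[\zeta]_t\lesssim\max_{0\le l<J}[\zeta]_{l/J}$. This maximum costs a factor $J^{1/m}\le J^{1/4}$. The argument for $\zeta'$ is identical. ∎

We say that $u$ has *nodes* $t_\nu$ and *amplitudes* $\varphi_\nu\in C^1[1,2]$ if

$$u_j=\sum_\nu\bar e_j(t_\nu)\varphi_\nu(j/J)\qquad\text{for }J<j\le2J.$$

The number of nodes will always be at most $R^2$.

**Lemma A.2.** *(i) We have $[u]_t\le\|u\|_J$ and $[\varphi(\cdot/J)u]_t\lesssim\|\varphi\|_{C^1}[u]_t$. If $|t-t'|_{\mathbb T}\le2/J$, then $[u]_{t'}\asymp[u]_t$.*

*(ii) If $u$ has nodes $t_\nu$ and amplitudes $\varphi_\nu$, then $|\langle w,u\rangle_J|\lesssim\sum_\nu\|\varphi_\nu\|_{C^1}[w]_{t_\nu}$ for every $w$.*

*(iii) Suppose also that the nodes are separated by a fixed positive distance and that $\max_\nu\|\varphi_\nu\|_{L^2}\asymp\max_\nu\|\varphi_\nu\|_{C^1}\asymp E$. Then, for $J$ large enough, $\|u\|_J\asymp\max_\nu[u]_{t_\nu}\asymp E$.*

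*Proof.* The first bound in (i) is the Cauchy–Schwarz inequality. The second is summation by parts. The third follows on taking $\varphi(x)=e^{\pm2\pi\mathrm iJx(t'-t)}$. Statement (ii) follows from (i).

For (iii), we expand $\|u\|_J^2$. The diagonal terms are Riemann sums. For the other terms we sum by parts, using $|\sum_{j\in I}e_j(t)|\le1/(2|t|_{\mathbb T})$ for any interval $I$. This gives

$$\|u\|_J^2=\sum_\nu\|\varphi_\nu\|_{L^2}^2+O(E^2/J)\asymp E^2 .$$

Then (ii) with $w=u$ gives $E\lesssim\max_\nu[u]_{t_\nu}\le\|u\|_J$. ∎

**Lemma A.3.** *There is $\kappa_0>0$ such that the following holds for $J$ large enough, $\vartheta,\vartheta'\in\Theta$ and $D=\|S'-S\|_J$.*

*(i) Suppose $D\le\kappa_0/J$. After relabeling, $\theta'_r=\theta_r+\delta_r$ with $|\delta_r|\le1/J$, and*

$$E:=\max_r\Big(|\delta_r|+\sum_{\ell<k}J^{-\ell-1}|\gamma'_{r,\ell}-\gamma_{r,\ell}|\Big)\asymp D\asymp\max_r[S'-S]_{\theta_r}.$$

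*Moreover, $S'-S$ has nodes $\theta_r$ and amplitudes of $C^1$ norm $O(D)$.*

*(ii) For any value of $D$, we have $|S'_j-S_j|\lesssim D$ for all $|j|>J$.*

*Proof.* We first show that $JE$ is arbitrarily small when $\kappa_0$ and $1/J$ are small enough. By (1),

$$\Big\|\sum_r\gamma_{r,0}\bar e_\cdot(\theta_r)-\sum_s\gamma'_{s,0}\bar e_\cdot(\theta'_s)\Big\|_J\lesssim\kappa_0+\frac1J .$$

Pair $r$ with $s$ when $|\theta_r-\theta'_s|_{\mathbb T}<\Delta/2$. Each index belongs to at most one pair. Up to $O(1/J)$, the squared norm above is a sum of nonnegative contributions:

- an unpaired index contributes at least $L^{-2}$;
- a pair with sizes $\gamma,\gamma'$ and displacement $\delta$ contributes $\|\gamma-\gamma'\bar e_\cdot(\delta)\|_J^2$. If $J|\delta|>1$, this is at least $\gamma^2+\gamma'^2-|\gamma\gamma'|\ge L^{-2}$.

Hence all indices are paired, with $J|\delta|\le1$. The contribution of a pair is then

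$$\int_1^2|\gamma-\gamma'e^{-2\pi\mathrm ixJ\delta}|^2dx+O(1/J).$$

The integral is a continuous function of $(\gamma,\gamma',J\delta)$ on a compact set, and it vanishes only if $\gamma=\gamma'$ and $J\delta=0$. The terms of $JE$ with $\ell\ge1$ are $O(1/J)$. This proves the claim.

The amplitude of $S'-S$ at the node $\theta_r$ is

$$\frac{e^{-2\pi\mathrm iJx\delta_r}G'_r(Jx)-G_r(Jx)}{2\pi\mathrm iJx}=-\gamma_{r,0}\delta_r+\sum_{\ell<k}\frac{\gamma'_{r,\ell}-\gamma_{r,\ell}}{(2\pi\mathrm iJx)^{\ell+1}}+O\big((JE+J^{-1})E\big).$$

Here $G'_r$ is the function of (1) associated with $\vartheta'$, and the remainder is measured in $C^1[1,2]$. The functions $1,x^{-1},\dots,x^{-k}$ are linearly independent and $|\gamma_{r,0}|\ge1/L$. The largest $L^2$ norm and the largest $C^1$ norm of the amplitudes are thus both of order $E$. Lemma A.2(iii) gives (i).

If $D\le\kappa_0/J$, then (1) gives $|S'_j-S_j|\lesssim E\lesssim D$ for $|j|>J$. Otherwise $|S'_j-S_j|\lesssim1/J\lesssim D$. This proves (ii). ∎

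### A.2 Proof of Theorem 3.2

By (6), it is enough to work on $\Omega$. There $\vartheta\in\mathcal N$, and every $\vartheta'\in\mathcal N$ satisfies $\|S'-S\|_J\le2\kappa_1/J$. By Lemma A.3(i), the positions of $\vartheta'$, and those of $\widehat\vartheta$, lie within $1/J$ of the $\theta_r$. By Lemma A.2(i), replacing $\widehat\theta_r-\widehat\theta_s$ by $\theta_r-\theta_s$ changes the criterion by at most a constant factor.

Put $F_j=j\operatorname{Im}(S'_j\bar S_j)$. Because $\rho_j$ is real,

$$j\operatorname{Im}\big(S'_j\,\overline{\widehat b_j}\big)=(1+\rho_j)F_j+j\operatorname{Im}\Big(S'_j\ \overline{\zeta_j+(1+\rho_j)f_j+\chi_j+\xi_j}\Big). \tag{8}$$

The sequence $(jS'_j)$ has nodes $\theta_r$ and amplitudes bounded in $C^1$. Uniformly over $\vartheta'\in\mathcal N$, each seminorm $[\cdot]_{\theta_r-\theta_s}$ of the last term of (8) is therefore at most a multiple of

$$W=\sum_{r,s,s'}[\zeta]_{\theta_{s'}+\theta_r-\theta_s}+\|f\|_J+\|\chi\|_J+\|\xi\|_J .$$

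For $\vartheta'=\vartheta$ we have $F=0$, so the minimum of the criterion is $O(W)$. Applying (8) with $\vartheta'=\check\vartheta$, we obtain

$$\max_{r,s}[F]_{\theta_r-\theta_s}\lesssim W+\kappa^{2a}\|F\|_J .$$

We insert this in Lemma A.4. For $\kappa$ small, the term $\kappa^{2a}\|F\|_J$ is absorbed by the left side. Thus $d_{\rm loc}(\check\vartheta,\vartheta)\lesssim W+J^{-k-1}$. By Lemma A.1 and (4), $\mathbb EW^2\lesssim J^{-2k-1}+p^{-2}(J/p)^{4a}$. ∎

**Lemma A.4.** *There is $\kappa_1\in(0,\kappa_0/2]$ such that the following holds for $J$ large enough. Let $\vartheta\in\Theta_\omega$ and $\vartheta'\in\Theta$ satisfy $\|S'-S\|_J\le2\kappa_1/J$, and let $F_j=j\operatorname{Im}(S'_j\bar S_j)$. Then*

$$d_{\rm loc}(\vartheta,\vartheta')+\|F\|_J\lesssim\max_{r,s}[F]_{\theta_r-\theta_s}+J^{-k-1}.$$

*Proof.* We use the labeling of Lemma A.3(i). A Taylor expansion in the variable $(2\pi\mathrm iy)^{-1}$ gives

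$$\frac{G'_r(y)}{G_r(y)}=\sum_{\ell<k}\alpha_{r,\ell}(2\pi\mathrm iy)^{-\ell}+O(y^{-k}),\qquad y\ge J .$$

The $\alpha_{r,\ell}$ are real and bounded. By Lemma A.3(i), $|\alpha_{r,0}-1|+J|\delta_r|\lesssim\kappa_1$. Let $\alpha_\ell^*=\alpha_{1,\ell}$ for even $\ell$ and $\alpha^*_\ell=0$ for odd $\ell$. For $x\in[1,2]$, define

$$A(x)=\sum_{\ell<k}\alpha_\ell^*(2\pi\mathrm iJx)^{-\ell},\qquad H_r(x)=e^{-2\pi\mathrm iJx\delta_r}\sum_{\ell<k}\alpha_{r,\ell}(2\pi\mathrm iJx)^{-\ell}-A(x).$$

For $J<j\le2J$ we then have

$$S'_j=A(j/J)S_j+\frac1{2\pi\mathrm ij}\sum_r\bar e_j(\theta_r)G_r(j)H_r(j/J)+O(J^{-k-1}).$$

The function $A$ is real, so the first term does not contribute to $F$. Hence $F_j=F^*_j+O(J^{-k-1})$, where

$$F_j^*=\frac1{4\pi^2j}\Big\{\sum_r|G_r|^2\operatorname{Im}H_r+\frac1{2\mathrm i}\sum_{r\ne s}\bar e_j(\theta_r-\theta_s)\,G_r\bar G_s\,(H_r-\bar H_s)\Big\}, \tag{9}$$

with $G_r=G_r(j)$ and $H_r=H_r(j/J)$. The nodes of $F^*$ are $0$ and the differences $\theta_r-\theta_s$, $r\neq s$. They are separated by $\omega\wedge\Delta$. Call the amplitudes $\varphi_\nu$.

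Let $U=\max_r\big(J|\delta_r|+\sum_\ell J^{-\ell}|\alpha_{r,\ell}-\alpha_\ell^*|\big)$. With a remainder measured in $C^1[1,2]$,

$$H_r(x)=-2\pi\mathrm iJ\delta_rx+\sum_{\ell<k}(\alpha_{r,\ell}-\alpha^*_\ell)(2\pi\mathrm iJx)^{-\ell}+O\big((\kappa_1+J^{-1})U\big).$$

The functions $x,1,\dots,x^{1-k}$ are linearly independent. For small $\kappa_1$ and large $J$, it follows that $\max_r\|H_r\|_{L^2}\asymp\max_r\|H_r\|_{C^1}\asymp U$. For $r=1$ the main part is purely imaginary, so $|\operatorname{Re}H_1|\lesssim(\kappa_1+J^{-1})U$.

Next, all complex numbers $H_1,\dots,H_R$ satisfy

$$\max_r|H_r|\lesssim|\operatorname{Re}H_1|+\Big|\sum_r\gamma_{r,0}^2\operatorname{Im}H_r\Big|+\sum_{r\ne s}|H_r-\bar H_s| . \tag{10}$$

Indeed, the last sum controls $\operatorname{Re}H_r-\operatorname{Re}H_s$ and $\operatorname{Im}H_r+\operatorname{Im}H_s$ for $r\ne s$. The real parts are therefore controlled. For the imaginary parts there are three cases.

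- If $R\ge3$, the pairwise sums determine them.
- If $R=2$, we also use the middle term and the bound $|\gamma_{1,0}^2-\gamma_{2,0}^2|\ge2\omega/L$.
- If $R=1$, the middle term suffices.

Since $G_r=\gamma_{r,0}+O(1/J)$, taking $L^2$ norms in (10) and using (9) gives

$$U\lesssim(\kappa_1+J^{-1})U+J\max_\nu\|\varphi_\nu\|_{L^2}.$$

The first term on the right is absorbed for small $\kappa_1$ and large $J$. Also $\max_\nu\|\varphi_\nu\|_{C^1}\lesssim U/J$. Lemma A.2(iii) now gives $U/J\asymp\|F^*\|_J\asymp\max_{r,s}[F^*]_{\theta_r-\theta_s}$. The result follows because $|\delta_r|\le U/J$. ∎

### A.3 Proof of Theorem 3.3

We have $\widehat c/\lambda=\mathcal AS+\mathcal Af+\zeta'$. Let $u=S^{\widetilde\vartheta}-S$ and $\widetilde D=\|u\|_J$. For $|j|\le2J$ and $q\ne0$ we have $|j+qp|\ge p/2>J$. Lemma A.3(ii) and the Cauchy–Schwarz inequality give, respectively,

$$|(\mathcal Au-u)_j|\lesssim\Big(\frac{\langle j\rangle}p\Big)^{2a}\widetilde D,\qquad|(\mathcal Af-f)_j|^2\lesssim\Big(\frac{\langle j\rangle}p\Big)^{4a}\sum_{q\ne0}|f_{j+qp}|^2. \tag{11}$$

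In particular $\|\mathcal Af\|_J\lesssim J^{-k-1/2}$.

On $\Omega$ we have $\vartheta\in\mathcal N$. Comparing the criterion at $\widetilde\vartheta$ and at $\vartheta$, and using Lemma A.2(i), we get

$$\max_r[\mathcal Au]_{\theta_r}\lesssim W':=\sum_r[\zeta']_{\theta_r}+J^{-k-1/2}.$$

By Lemma A.3(i) and (11), $\widetilde D\lesssim\max_r[u]_{\theta_r}\lesssim W'+\kappa^{2a}\widetilde D$. For $\kappa$ small, this gives $\widetilde D\lesssim W'$ on $\Omega$. Since $\widetilde D$ is bounded, (6) yields $\mathbb E\widetilde D^2\lesssim J^{-2k-1}$. The bounds for the positions and sizes follow from Lemma A.3(i) and (6).

For prediction, (7) holds with $S^{\widetilde\vartheta}$ and $\widetilde D$ in place of $\widehat S$ and $D$. For $|j|\le J$,

$$\widetilde\beta_j-\beta_j=\zeta'_j+(\mathcal Af-f)_j-(\mathcal Au-u)_j .$$

By Lemma A.1 and (11), these frequencies contribute at most a multiple of

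$$\frac Jn+\frac{J^{2a+1}}{np}+p^{-2a-2k}+J^{1-2a}\,\mathbb E\widetilde D^2 .$$

The last two terms are $O(J^{-2a-2k})$. ∎

## Appendix B. Proofs of Section 5

### B.1 Test functions

Let $\mu_j=\langle j\rangle^{-2a}$, and write $\|f\|_\lambda^2=\sum_j\lambda_j|f_j|^2$ for any spectrum $\lambda$. Our base slopes are

$$\beta=1+\sum_r\gamma_rV_0(\cdot-\theta_r),\qquad\text{so that}\quad\beta_0=1,\quad\beta_j=\frac{M_j}{2\pi\mathrm ij}\ \ (j\neq0),\quad M_j=\sum_r\gamma_r\bar e_j(\theta_r).$$

We use two configurations.

- **Generic.** Fix positions and sizes satisfying the inequalities of $\Theta_\omega$ strictly. Move each position by at most $1/p$ so that, modulo $1$, $p\theta_1\equiv1/4$ and $p\theta_r\equiv0$ for $r\ge2$. For large $p$, a neighborhood of fixed radius of this configuration lies in $\Theta_\omega$.
- **Symmetric**, for $R\ge2$. Take $\theta_r=r/(R+1)$ and $\gamma_r=1$.

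Let $1\le J\le p/2$ and $\delta=\varepsilon J^{-k-1/2}$, where $\varepsilon>0$ is a small constant. The implied constants below do not depend on $\varepsilon$. Let $\beta+g$ be obtained by one of three perturbations:

(a) in the generic configuration, move $\theta_1$ by $\delta$;

(b) in the generic configuration, multiply every $\gamma_r$ by $1+J\delta$;

(c) in the symmetric configuration, move $\theta_1$ by $\delta$ and $\theta_R$ by $-\delta$.

In each case $g_0=0$ and $|g_j|\lesssim\delta(1+J/|j|)$ for $j\ne0$.

We hide the low frequencies of $g$ in the smooth part of the slope. Let $\nu_j=2$ if $|j|=p/2$ and $\nu_j=1$ otherwise. Define the real function $h$ by

$$h_j=g_j-\frac{c_j(\mu,g)}{\nu_j\mu_j}\quad(|j|\le J),\qquad h_j=g_j\quad(|j|>J).$$

For $|j|\le J$ we have $c_j(\mu,h)=0$ and $\mu_j|h_j|\lesssim\delta p^{-2a}$. Moreover,

$$c_j(\mu,h)=c_j(\mu,g)=O(\delta|j|^{-2a})\quad(J<|j|\le p/2),\qquad\sum_j\mu_j^2|h_j|^2\lesssim\varepsilon^2J^{-4a-2k}. \tag{12}$$

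By the Cauchy–Schwarz inequality,

$$\big|\|\beta+h\|_\mu^2-\|\beta\|_\mu^2\big|\le\Big(\sum_j\mu_j^2|h_j|^2\Big)^{1/2}\|2\beta+h\|_{L^2}\lesssim\varepsilon J^{-2a-k}. \tag{13}$$

The trigonometric polynomial $h-g$ has mean $O(\delta)$, and $\sum_j|j|^{2k}|h_j-g_j|^2\lesssim\delta^2J^{2k+1}=\varepsilon^2$. For small $\varepsilon$, the slope $\beta+h$ thus belongs to $\mathcal B$, and to $\mathcal B_\omega$ in cases (a) and (b). Its configuration is the perturbed one.

For $J$ larger than a constant, the slopes $\beta$ and $\beta+h$ are separated as follows:

$$\text{(a), (c):}\ \ d_{\rm loc}=\delta;\qquad\quad\text{(b):}\ \ d_{\rm size}\ge\frac{J\delta}L,\quad\sum_{J<j<2J}\mu_j|h_j|^2\gtrsim\varepsilon^2J^{-2a-2k}. \tag{14}$$

The last bound uses $h_j=J\delta\beta_j$ for $j>J$, the boundedness of $M_j$, and $\|M\|_J\asymp1$, which follows from Lemma A.2(iii).

### B.2 Proof of Theorem 5.1

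One observation is a centered Gaussian vector. Its law is determined by the $v_j(\lambda)$, the $c_j(\lambda,\beta)$ and $\operatorname{Var}Y=\sigma^2+\|\beta\|_\lambda^2$. Our first model is $(\mu,\beta+h)$. We modify $(\mu,\beta)$ until all three quantities agree with those of the first model. The modifications leave the configuration of $\beta$ and its coefficients with $J<j<2J$ unchanged, so the theorem will follow from (14).

**Known eigenvalues.** Take $J=\lfloor p/2\rfloor$ in cases (a) and (b). Then every $c_j(\mu,h)$ vanishes. Replace $\beta$ by

$$\beta+x(e_p+e_{-p}-2\mu_p),\qquad|x|\le\sqrt\varepsilon\,p^{-k}.$$

This slope stays in $\mathcal B_\omega$ and has the same $c_j$. Its squared $\mu$-norm changes by $-4x\mu_p(1+O(1/p))$. By (13), the discrepancy to be corrected is $O(\varepsilon p^{-2a-k})$. For small $\varepsilon$, the intermediate value theorem provides an $x$ that makes the variances equal.

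**Unknown eigenvalues.** Take $J=\lfloor P_2\rfloor$ in case (a), and $J=\lfloor P_1\rfloor$ in cases (b) and (c). Then

$$\text{(a):}\ \ \delta J^{-2a}\asymp\varepsilon p^{-2a-1};\qquad\quad\text{(b), (c):}\ \ \delta J^{1-2a}\asymp\varepsilon p^{-2a}. \tag{15}$$

For $J<j\le p/2$, put $w_j=c_j(\mu,g)/\nu_j$. We claim that there are real numbers $x_{j,q}$, $0\le q\le\max(4,R)$, such that

$$\sum_qx_{j,q}=0,\qquad\sum_qx_{j,q}\beta_{j+qp}=w_j,\qquad|x_{j,q}|\lesssim\varepsilon p^{-2a}. \tag{16}$$

Those not specified below are zero.

*Cases (a) and (b).* By (12) and (15), we can write $w_j=y_j\beta_j+w'_j$ with $y_j$ real and $|y_j|+p|w'_j|\lesssim\varepsilon p^{-2a}$. In case (a), take $y_j=0$. In case (b), take $y_j=J\delta\mu_j/\nu_j$, so that $|w'_j|\lesssim J\delta p^{-2a-1}$ by (4).

Set $x_{j,0}=y_j$ and $x_{j,q}=(j+qp)u_q$ for $1\le q\le4$. By the choice of the positions,

$$M_{j+qp}=(-\mathrm i)^q\gamma_1\bar e_j(\theta_1)+\sum_{r\ge2}\gamma_r\bar e_j(\theta_r).$$

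The two equations of (16) therefore hold if the real numbers $u_1,\dots,u_4$ satisfy

$$\sum_qu_q=0,\qquad\sum_qqu_q=-\frac{y_j}p,\qquad\sum_q(-\mathrm i)^qu_q=\frac{2\pi\mathrm i\,e_j(\theta_1)\,w'_j}{\gamma_1}.$$

This is a real $4\times4$ system with a fixed matrix. In the homogeneous system, the last equation gives $u_1=u_3$ and $u_2=u_4$, and the first two then force $u=0$. The matrix is thus invertible, and $|u_q|\lesssim\varepsilon p^{-2a-1}$. This proves (16).

*Case (c).* Both configurations are invariant under $t\mapsto-t$. Hence $\beta_l$ and $g_l$ are purely imaginary for $l\ne0$, and so is $w_j$. Moreover $M_l\in\{-1,R\}$ for every $l$. It follows that

$$|\beta_j|\ge\frac1{2\pi j},\qquad|\beta_{j+Rp}|\le\frac1{2\pi p}\le\frac1{4\pi j}.$$

Take $x_{j,0}=-x_{j,R}=w_j/(\beta_j-\beta_{j+Rp})$, which is real. By (12) and (15), its modulus is $\lesssim\delta j^{1-2a}\le\delta J^{1-2a}\lesssim\varepsilon p^{-2a}$. This proves (16).

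*The second spectrum.* Define $\lambda_{\pm(j+qp)}=\mu_{j+qp}+x_{j,q}$, and $\lambda_l=\mu_l$ at all other indices. The modified indices are $O(p)$, so $\lambda_l/\mu_l=1+O(\varepsilon)$ and $\lambda\in\Lambda$. By (16),

$$v_j(\lambda)=v_j(\mu),\qquad c_j(\lambda,\beta)=c_j(\mu,\beta+h)\qquad\text{for every }j.$$

For $j=p/2$, both signs contribute to the same residue class. This accounts for the factor $\nu_j$, since $c_{p/2}(\mu,g)$ is real.

*The variance of $Y$.* Since $J^{2a+k}\gtrsim P_1^{2a+k-1/2}=p^{2a}$, the bounds (13) and (16) give

$$\big|\|\beta+h\|_\mu^2-\|\beta\|_\lambda^2\big|\lesssim\varepsilon p^{-2a}.$$

The residue class of $0$ has not yet been modified. For $|x|\le\sqrt\varepsilon\,p^{-2a}$, replace $\lambda_0$, $\lambda_{\pm p}$ and $\beta_0$ by

$$1-2x,\qquad\mu_p+x,\qquad\frac{1-2x\operatorname{Re}\beta_p}{1-2x},$$

respectively. This preserves $v_0$, $c_0$ and membership in the classes. It changes $\|\beta\|^2_\lambda$ by

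$$\frac{(1-2x\operatorname{Re}\beta_p)^2}{1-2x}-1+2x|\beta_p|^2=2x\big(1+O(1/p)\big).$$

For small $\varepsilon$, the intermediate value theorem again provides an $x$ that makes the variances equal. The two laws then coincide. ∎

### B.3 Proof of Theorem 5.2

Theorem 5.1 and the triangle inequality give the terms in $P_1$, $P_2$ and $p$, for every $n$. It remains to obtain the terms in $N$ and $N'$. We do so with the known spectrum $\mu$ and slopes in $\mathcal B_\omega$, which covers all cases. We may assume that the relevant quantity, $N$ or $N'$, is at most $p/8$, since otherwise the term in $p$ already gives the bound.

We use the two-point method and Assouad's lemma (Tsybakov [13, Theorems 2.2 and 2.12]). If two laws have bounded Kullback–Leibler divergence, the maximal squared risk is at least a constant times their squared separation. If the same holds for all neighbors in a hypercube and the loss is additive over the coordinates, this bound is multiplied by the dimension.

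For the positions and sizes, take perturbations (a) and (b) with $J=\lceil N\rceil$. By Lemma B.1, (12) and $v_j\ge\max(\mu_j,\tau^2/p)$, the divergence between the two samples is at most a multiple of

$$n\delta^2\sum_{j>J}\min(j^{-2a},pj^{-4a})+n\varepsilon^2J^{-4a-2k}\lesssim\varepsilon^2\min\big(nJ^{-2a-2k},\,npJ^{-4a-2k}\big)\le\varepsilon^2 .$$

By (14), the risks are at least of order $N^{-2k-1}$ and $N^{-2k+1}$, respectively.

For prediction, take $J=\lceil N'\rceil$ and the generic base slope $\beta$. Consider

$$\beta^w=\beta+\delta\sum_{j=J+1}^{2J}w_j(e_j+e_{-j}),\qquad w\in\{0,1\}^J .$$

These slopes belong to $\mathcal B_\omega$ because $\delta^2J^{2k+1}=\varepsilon^2$. By Lemma B.1, the divergence between neighbors is at most a multiple of $n\delta^2\min(J^{-2a},pJ^{-4a})\le\varepsilon^2$. The risk is therefore at least of order $J\cdot J^{-2a}\delta^2=\varepsilon^2J^{-2a-2k}$. ∎

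**Lemma B.1.** *Let $\beta,\beta+h\in\mathcal B$, and let the spectrum be $\mu$ in both models. The Kullback–Leibler divergence for one observation is at most a multiple of*

$$Q+\sum_{j\in\mathbb Z}\mu_j^2|h_j|^2,\qquad\text{where}\quad Q=\sum_{j\bmod p}\frac{|c_j(\mu,h)|^2}{v_j}.$$

*Proof.* The law of $Z$ is the same in both models. Given $Z$, the response is Gaussian with mean $\sum_{j\bmod p}\overline{c_j(\mu,\beta)}\,z_j/v_j$ and variance

$$\sigma^2+\|\beta\|_\mu^2-\sum_{j\bmod p}\frac{|c_j(\mu,\beta)|^2}{v_j}.$$

By the Cauchy–Schwarz inequality, the last sum is at most $\|\beta\|_\mu^2$. The variance thus lies between $\sigma^2$ and a constant. The divergence is therefore bounded by a multiple of the mean squared difference of the two means plus the squared difference of the two variances.

The first quantity equals $Q$. By the Cauchy–Schwarz inequality again, the variances differ by at most

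$$\Big(\sum_j\mu_j^2|h_j|^2\Big)^{1/2}\|2\beta+h\|_{L^2}+Q^{1/2}\|2\beta+h\|_\mu .$$

Both norms of $2\beta+h$ are bounded, which proves the lemma. ∎
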